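\documentclass[11pt]{article}
\usepackage[margin=1.35in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{lmodern}
\usepackage{microtype}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rs}{rsl}
\DeclareMathOperator{\srs}{s-rsl}
\DeclareMathOperator{\frs}{f-rsl}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}

\title{On the Obstructions to Strong Resilience\\ of Sparsity Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparsity pattern is $k$-resilient if it keeps full structural rank after any $k$ link failures, and strongly $k$-resilient if it contains $k+1$ disjoint subpatterns of full rank. The first notion is the one of interest, but only the second is tractable. We identify what separates them when some entries are protected and the others are realized by arbitrary numbers of parallel links. Let $\Theta_t$ be the system of $t$ links of which any one, but no two, may fail. We prove that the two notions agree for all link multiplicities if and only if the pattern has no $\Theta_3$ minor. We further prove that the worst ratio, over all multiplicities, of resilience to fractional strong resilience is within an absolute constant factor of the largest $t$ for which $\Theta_t$ is a minor. In fractional form, both results hold for the common bases of any two matroids. In particular, a minor of a clutter of common bases is ideal if and only if it has no triangle minor. We also give a polynomial-time algorithm that approximates resilience within a factor $O(t)$ when there is no $\Theta_t$ minor.
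\end{abstract}

\section{Introduction}

Many guarantees for networked systems rest on an interconnection matrix having full rank, and it matters how many link failures this property can withstand. Belabbas, Chen and Zelazo~\cite{BCZ} proposed two measures. The {\em resilience} of a sparsity pattern is the largest number of free entries that an adversary can set to zero without lowering the structural rank. Its {\em strong resilience} is one less than the largest number of disjoint subpatterns of full rank. They solved the analysis and design problems for strong resilience by network flows. They also showed, with a $4\times4$ pattern, that resilience can be strictly larger, and observed that it seems harder to characterize. Indeed, for square patterns resilience is one less than the matching preclusion number of a bipartite graph, which is NP-hard to compute~\cite{Lacroix,Dourado}. Even making a pattern $1$-resilient with the fewest new entries is as hard as set cover~\cite{HMS}.

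In this paper, we determine when the tractable measure can stand in for the intractable one, and how much is lost when it cannot. It turns out that the $4\times4$ example is, in a precise sense, the only reason for the two measures to differ. Its larger analogues account for the size of the gap up to a constant factor.

Outside of control, these are questions about packing and covering. A clutter is a family of mutually incomparable sets. It is {\em ideal} if, for all weights, a lightest set meeting every member weighs as much as a largest fractional packing of members. Lehman~\cite{Lehman} showed that minimally non-ideal clutters are highly regular, but there are infinitely many of them and no complete list is known; see~\cite{Cornuejols}. Excluded-minor theorems have therefore been sought for particular classes. The main examples are those of Seymour~\cite{Seymour77} for integral packing in binary clutters, of Guenin~\cite{Guenin} for odd circuits, and of Guenin and Thomas~\cite{GT} for directed circuits. The class treated here consists of the clutters of common bases of two matroids and their minors. It contains bipartite matchings, directed paths, arborescences and dijoins~\cite{Schrijver,FT}. The value of a largest fractional packing in this class has long been known~\cite{Edmonds,Cunningham,McDiarmid}; for perfect matchings it was studied in~\cite{LZ} as the fractional matching preclusion number. To the best of our knowledge, neither the ideal members of the class nor the size of the gap for the others had been characterized.

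\subsection{Problem Motivation}

We allow two features that are common in networks. First, some entries may be {\em protected}, meaning that they never fail. An agent's access to its own state is an example. Second, an unprotected entry may be realized by several parallel links, and is lost only when all of them fail. The two examples below show the behaviors that we wish to tell apart.

\begin{example}\normalfont
Take a digraph in which a source $s$ reaches a target $t$. Form the square pattern whose rows are the nodes other than $t$ and whose columns are the nodes other than $s$. Put a protected $\star$ at $(v,v)$ for every $v\neq s,t$, and an unprotected $\star$ at $(u,v)$ for every arc $uv$. The pattern keeps full rank exactly as long as an $s$-$t$ path survives. By the max-flow min-cut theorem, resilience and strong resilience agree, whatever the multiplicities of the links. \qed
\end{example}

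\begin{example}\label{ex:arrow}\normalfont
Consider the pattern
$$
\begin{pmatrix}
0&\star&\star&\star\\
\star&\star&0&0\\
\star&0&\star&0\\
\star&0&0&\star
\end{pmatrix}.
$$
Up to relabeling, it is the one in~\cite[Fig.~4]{BCZ}. Its determinant has three terms, and each omits exactly one of the three diagonal $\star$-entries. Thus any one entry may fail, but no two terms are disjoint. In the $(t+1)\times(t+1)$ pattern of the same shape, any one of the $t$ diagonal $\star$-entries may fail, but no two of them. \qed
\end{example}

\subsection{Problem formulation and contributions}

A sparsity pattern $\cS$ in $\R^{n\times m}$, with $m\geq n$, is determined by its set $E(\cS)$ of $\star$-entries. It has structural rank $n$ if and only if $E(\cS)$ contains a {\em left-perfect matching}, that is, $n$ entries in distinct rows and columns. All that matters for resilience is which sets of surviving entries keep the rank full. We therefore use the following language.

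\begin{definition}[System]
A {\em system} on a finite set $V$ is a family $\cF$ of subsets of $V$ that is closed under taking supersets, contains $V$, and does not contain $\varnothing$. Its members are called {\em operational}. A set $K\subseteq V$ is a {\em cut} if $V-K$ is not operational.
\end{definition}

The minimal operational sets form a clutter, and they determine the system.

\begin{definition}[Pattern systems and matroid systems]
Let $M_1,M_2$ be matroids of rank $n$ on a set $E$ that have a common base. Let $P\subseteq E$ be a set of {\em protected} elements that contains no common base. The associated {\em matroid system} on $V:=E-P$ consists of the sets $Z\subseteq V$ such that $Z\cup P$ contains a common base. It is a {\em pattern system} if $E=E(\cS)$ and the common bases are the left-perfect matchings of a pattern $\cS$.
\end{definition}

Every pattern of rank $n$ arises in this way. Take for $M_1$ the partition matroid of the rows, and for $M_2$ the partition matroid of the columns truncated to rank $n$. By the Cauchy--Binet formula, matroid systems also describe the generic invertibility of square matrices $\sum_e x_e u_ev_e^\top$ with fixed vectors $u_e,v_e$ and free gains $x_e$.

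Let $w\in\Z_{\geq0}^V$ be a vector of multiplicities, and write $w(K):=\sum_{e\in K}w_e$. We denote by $\tau(w)$ the least value of $w(K)$ over all cuts $K$. A {\em fractional packing} assigns numbers $\lambda_Z\geq0$ to the operational sets so that $\sum_{Z\ni e}\lambda_Z\leq w_e$ for all $e\in V$. Its value is $\sum_Z\lambda_Z$. Let $\nu^*(w)$ be the largest value of a fractional packing, and $\nu(w)$ the largest value of an integral one.

\begin{definition}[Degrees of resilience]
The {\em resilience}, {\em strong resilience} and {\em fractional strong resilience} of $w$ are
$$
\rs(w):=\tau(w)-1,\qquad \srs(w):=\nu(w)-1,\qquad \frs(w):=\nu^*(w)-1.
$$
We call $w$ {\em admissible} if $\rs(w)\geq0$, i.e., if its support is operational.
\end{definition}

For a pattern with $P=\varnothing$ and $w\equiv1$, the first two quantities are those of~\cite{BCZ}. Since every cut meets every operational set, $\srs\leq\frs\leq\rs$. For pattern systems, $\srs=\lfloor\frs\rfloor$ (Lemma~\ref{lem:round}).

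\begin{definition}[Minors]
Let $D,C\subseteq V$ be disjoint. If the family $\{Z\subseteq V-(D\cup C)\mid Z\cup C\in\cF\}$ is a system, we call it the {\em minor} of $\cF$ obtained by deleting $D$ and protecting $C$. For $t\geq2$, let $\Theta_t$ be the system on $t$ elements whose operational sets are those of size at least $t-1$. We denote by $\theta(\cF)$ the largest $t\geq3$ such that $\Theta_t$ is a minor of $\cF$, and set $\theta(\cF):=2$ if there is none.
\end{definition}

Minors of matroid systems are matroid systems. The system $\Theta_t$ is a minor of $\cF$ if and only if there are sets $R\subseteq Z\subseteq V$, with $|R|=t$, such that
\begin{equation}\label{eq:witness}
Z-e\in\cF\quad\mbox{and}\quad Z-\{e,f\}\notin\cF\qquad\mbox{for all distinct }e,f\in R.
\end{equation}
We call $(Z,R)$ a {\em $\Theta_t$-witness}. The clutter of $\Theta_3$ is the triangle, usually denoted by $\Delta_3$.

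We address the following questions:
\begin{enumerate}
\item[Q1:] For which patterns does $\rs(w)=\srs(w)$ hold for all $w$? More generally, which matroid systems satisfy $\rs(w)=\frs(w)$ for all $w$?
\item[Q2:] For a given matroid system, how large is the worst-case ratio
$$
\rho(\cF):=\inf\{\rho\geq1\mid \rs(w)\leq\rho\,\frs(w)\mbox{ for all admissible }w\}\,?
$$
\item[Q3:] Given $w$, can one efficiently find either a cut that is light compared with $\frs(w)$, or a large obstruction?
\end{enumerate}

Theorem~\ref{thm:exact} answers Q1: equality holds for all $w$ if and only if there is no $\Theta_3$ minor. Theorem~\ref{thm:ratio} answers Q2 up to a constant factor:
$$
\theta(\cF)-1\;\leq\;\rho(\cF)\;\leq\;1056\,(\theta(\cF)-1).
$$
The bounds do not depend on the size or the rank of the system. Theorem~\ref{thm:alg} answers Q3 with the same constant.

The first two theorems fail for general systems. Consider the vertex covers of a triangle-free graph with at least one edge, $q$ nodes and independence number $\alpha$. The set $R$ of any witness is a clique, so $\theta=2$. Yet for $w\equiv1$ we have $\rs(w)=1$ and $\frs(w)\leq\alpha/(q-\alpha)$, which can be arbitrarily small~\cite{Erdos}.

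\section{Matroids, exchange graphs, and resilience}

\subsection{Background on matroids and clutters}\label{ssec:background}

We refer to~\cite[Chapters 39--42]{Schrijver} for matroids. Let $r_1,r_2$ be the rank functions of $M_1,M_2$. We use two results of Edmonds~\cite{Edmonds}. The first is the matroid intersection theorem: the largest size of a common independent subset of $E'\subseteq E$ is the minimum of $r_1(A_1)+r_2(A_2)$ over all partitions $E'=A_1\cup A_2$. The second is that the convex hull of the incidence vectors of the common bases is
\begin{equation}\label{eq:polytope}
\{x\in\R^E\mid x(E)=n,\ x(F)\leq r_i(F)\mbox{ for }F\subseteq E,\ i=1,2\}.
\end{equation}

The {\em exchange graph} of a common base $B$ is the digraph $H$ on $E$ defined as follows. For $b\in B$ and $z\notin B$, there is an arc from $b$ to $z$ if $B-b+z$ is a base of $M_1$, and an arc from $z$ to $b$ if $B-b+z$ is a base of $M_2$. Thus $z$ and its in-neighbors form the fundamental circuit of $z$ in $M_1$, while $z$ and its out-neighbors form its fundamental circuit in $M_2$. We write $H[E']$ for the subgraph induced by $E'$. The next two lemmas are standard.

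\begin{lemma}\label{lem:arcs}
Let $A_1,A_2\subseteq E$ be disjoint, and suppose that $B\cap A_i$ spans $A_i$ in $M_i$ for $i=1,2$. Put $Y:=B-(A_1\cup A_2)$ and $X:=E-(B\cup A_1\cup A_2)$. Then every arc of $H$ with head in $A_1\cup Y$ has its tail in $A_1\cup X$. Consequently, every directed walk of positive length from $Y$ to $Y$ meets $X$.
\end{lemma}

\begin{proof}
If the head lies in $A_1-B$, its fundamental circuit in $M_1$ lies in $A_1$, and hence so does the tail. Otherwise the head lies in $B-A_2$ and belongs to the fundamental circuit in $M_2$ of the tail. The tail is then outside $A_2\cup B$. For the last statement, follow the walk backward from its end. It stays in $A_1$ until it meets $X$, and it does not start in $A_1$.
\end{proof}

\begin{lemma}\label{lem:cycles}
Let $B\subseteq E'\subseteq E$.
\begin{enumerate}
\item If $B'\subseteq E'$ is a common base, then the symmetric difference of $B$ and $B'$ is the node set of a collection of disjoint directed cycles of $H[E']$.
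\item If $b\in B$ lies on a directed cycle of $H[E']$, then $E'-b$ contains a common base.
\end{enumerate}
\end{lemma}

\begin{proof}
By Brualdi's exchange theorem~\cite{Brualdi}, each of the two matroids supplies a perfect matching between $B-B'$ and $B'-B$ made of its arcs. This gives item~1. For item~2, suppose that $E'-b$ contains no common base. It then has a partition $A_1\cup A_2$ with $r_1(A_1)+r_2(A_2)\leq n-1=|B-b|$. Hence $B\cap A_i$ spans $A_i$ in $M_i$. By Lemma~\ref{lem:arcs}, with $Y=\{b\}$ and $X=E-E'$, every cycle through $b$ leaves $E'$.
\end{proof}

A system is {\em ideal} if $\tau(w)=\nu^*(w)$ for all $w\in\Z_{\geq0}^V$. It is {\em minimally non-ideal} if it is not ideal but all its proper minors are. The following is Lehman's theorem~\cite{Lehman}; proofs can also be found in~\cite{Seymour90} and~\cite[Chapter 4]{Cornuejols}.

\begin{lemma}[Lehman]\label{lem:lehman}
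For a minimally non-ideal system on $q$ elements, $q\geq3$ and one of the following holds:
\begin{enumerate}
\item After relabeling, the minimal operational sets are $\{2,\ldots,q\}$ and $\{1,i\}$ for $i=2,\ldots,q$.
\item There are exactly $q$ operational sets $Y_1,\ldots,Y_q$ of minimum size $d\geq2$, and exactly $q$ cuts $K_1,\ldots,K_q$ of minimum size $s\geq2$, where $ds>q$. Every element lies in exactly $d$ of the $Y_i$ and exactly $s$ of the $K_j$. They can be indexed so that $|Y_i\cap K_j|=1$ for $i\neq j$, and $|Y_i\cap K_i|=ds-q+1$.
\end{enumerate}
\end{lemma}

In the second case, the matrix $(|Y_i\cap K_j|)$ is nonsingular. Hence the incidence vectors of the $Y_i$ are linearly independent, and so are those of the $K_j$.

\subsection{Matroid theoretic view on (strong) resilience}

The {\em deficiency} $\delta(W)$ of a set $W\subseteq V$ is $n$ minus the largest size of a common independent subset of $E-W$. For a pattern, it is the structural rank lost when the entries in $W$ fail. The set $W$ is a cut if and only if $\delta(W)\geq1$, and every common base has at least $\delta(W)$ elements in $W$. Adding an element to $W$ raises $\delta(W)$ by zero or one.

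The following formula is known~\cite{Cunningham,McDiarmid}. A derivation is given in the Appendix.

\begin{lemma}\label{lem:formula}
For every matroid system and every $w\in\Z_{\geq0}^V$,
$$
\nu^*(w)=\min\{w(W)/\delta(W)\mid W\subseteq V\mbox{ is a cut}\}.
$$
A minimizer can be found in polynomial time, given independence oracles for $M_1$ and $M_2$.
\end{lemma}

For patterns, the flow argument of~\cite{BCZ} turns fractional packings into integral ones.

\begin{lemma}\label{lem:round}
For every pattern system and every $w\in\Z_{\geq0}^V$, $\srs(w)=\lfloor\frs(w)\rfloor$.
\end{lemma}

\begin{proof}
Let $\ell:=\lfloor\nu^*(w)\rfloor$. A fractional packing of value $\ell$ gives a nonnegative matrix supported on $E(\cS)$, with row sums $\ell$, column sums at most $\ell$, and entries at most $w_e$ for $e\in V$. By the integrality of network flows, there is an integral matrix with these properties. View it as a bipartite multigraph. By K\"onig's line coloring theorem, its edges split into $\ell$ matchings, and each of them covers every row.
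\end{proof}

\section{Main Results}

\subsection{On tight bases}\label{ssec:tight}

Throughout this subsection, $W$ is a cut of a matroid system and $d:=\delta(W)$. We call a common base $B$ {\em tight} if $|B\cap W|=d$, and we assume that a tight base exists. Fix a partition $E-W=A_1\cup A_2$ with $r_1(A_1)+r_2(A_2)=n-d$. Since $|B\cap A_i|\leq r_i(A_i)$, a common base $B$ is tight if and only if $B\cap A_i$ spans $A_i$ in $M_i$ for $i=1,2$.

\begin{lemma}\label{lem:trace}
There are two matroids $N_1,N_2$ of rank $d$ on $W$ whose common bases are exactly the sets $B\cap W$ with $B$ tight.
\end{lemma}

\begin{proof}
Let $I_i$ be a base of the restriction $M_i|A_i$, and let $Y\subseteq W$. The set $I_1\cup I_2\cup Y$ is a common base if and only if $I_2\cup Y$ is a base of $M_1/A_1$ and $I_1\cup Y$ is a base of $M_2/A_2$. The first condition does not involve $I_1$, and the second does not involve $I_2$. Hence the sets $B\cap W$ with $B$ tight are the common members of
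$$
\mathcal B_1:=\{Y\subseteq W\mid I_2\cup Y\mbox{ is a base of }M_1/A_1\mbox{ for some base }I_2\mbox{ of }M_2|A_2\}
$$
and of the family $\mathcal B_2$ defined symmetrically. All members of these families have size $d$.

Now $Y\in\mathcal B_1$ if and only if $Y\cup A_2$ is the disjoint union of a base of $M_1/A_1$ and a base of the dual of $M_2|A_2$. Let $U$ be the union of these two matroids. As $\mathcal B_1\neq\varnothing$, the rank of $U$ is the sum of their ranks, and $A_2$ is independent in $U$. So $\mathcal B_1$ is the family of bases of $N_1:=U/A_2$. The same argument applies to $\mathcal B_2$.
\end{proof}

Now fix a tight base $B$ with exchange graph $H$, and put
$$
Y:=W\cap B,\qquad X:=W-B.
$$
For $x\in X$, let $\Out(x)$ be the set of $y\in Y$ such that $H$ has a path from $x$ to $y$ with all interior nodes in $A_1$. Let $\In(x)$ be the set of $y\in Y$ such that $H$ has a path from $y$ to $x$ with all interior nodes in $A_2$. For $S\subseteq Y$, define
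\begin{align*}
X^-(S)&:=\{x\in X\mid \Out(x)\cap S\neq\varnothing\},\\
X^+(S)&:=\{x\in X\mid \In(x)\cap S\neq\varnothing\}.
\end{align*}
These sets produce cuts inside $W$.

\begin{lemma}\label{lem:subcuts}
For every $S\subseteq Y$, both $S\cup X^-(S)$ and $S\cup X^+(S)$ have deficiency at least $|S|$.
\end{lemma}

\begin{proof}
Let $T$ be the set of nodes of $A_1$ that reach $S$ by a path lying in $A_1$ except for its last node. By Lemma~\ref{lem:arcs}, every arc with head in $T\cup S$ has its tail in $T\cup X^-(S)$. Put $U:=E-(T\cup S\cup X^-(S))$.

The in-neighbors of a node of $T-B$ lie in $B$, and thus in $B\cap T$. So $B\cap T$ spans $T$ in $M_1$. A node of $U-B$ has no out-neighbor in $T\cup S$. So $B\cap U$ spans $U$ in $M_2$. Therefore $r_1(T)+r_2(U)=n-|S|$, which proves the first claim. Exchanging $M_1$ with $M_2$ and $A_1$ with $A_2$ reverses $H$ and gives the second.
\end{proof}

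The next lemma is our source of $\Theta_t$ minors. It shows that if a few elements of $X$ put many elements of $Y$ on cycles, then there is a large witness.

\begin{lemma}\label{lem:count}
Let $X'\subseteq X$, and suppose that $c\geq1$ elements of $Y$ lie on directed cycles of $H[(E-X)\cup X']$. Then there is a $\Theta_t$-witness with $t-1\geq c/(2|X'|)$.
\end{lemma}

\begin{proof}
Start with $H[E-X]$ and insert the elements of $X'$ one at a time. By Lemma~\ref{lem:arcs}, no element of $Y$ is initially on a cycle. Consider the step that inserts $e$, turning $H_0$ into $H_1=H[E']$. Let $N_e$ be the set of elements of $Y$ that lie on a cycle of $H_1$ but on no cycle of $H_0$. Reachability in $H_0$ is a partial order on $N_e$. Let $p_e$ and $a_e$ be the largest sizes of a chain and of an antichain. Sorting $N_e$ by height shows that $|N_e|\leq p_ea_e$.
\vspace{.1cm}

\noindent{\em Antichains give witnesses.} Let $A\subseteq N_e$ be a nonempty antichain. We claim that $(E'\cap V,A+e)$ is a witness. Note that $E'$ contains $P$ and $B$. The set $E'-e$ contains $B$, and for $y\in A$ the set $E'-y$ contains a common base by item~2 of Lemma~\ref{lem:cycles}. Every cycle of $H_1$ through $y$ contains $e$. So, by item~1 of that lemma, no common base in $E'$ avoids both $y$ and $e$. If one avoided two elements of $A$, they would both lie on the one cycle of the collection that contains $e$. One of them would then reach the other in $H_0$, which is impossible. This proves the claim.
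\vspace{.1cm}

\noindent{\em Chains are short on average.} Let $g_i$ be the number of strong components of $H_i$ that meet $X$. Let $y_1,\ldots,y_p$ be a chain of size $p=p_e$, where $y_j$ reaches $y_{j+1}$ in $H_0$. By Lemma~\ref{lem:arcs}, a path from $y_j$ to $y_{j+1}$ contains some $x_j\in X$. The nodes $x_1,\ldots,x_{p-1}$ lie in distinct strong components of $H_0$, because no $y_j$ is on a cycle of $H_0$. In $H_1$, all $y_j$ belong to the strong component of $e$, and hence so do all $x_j$. Thus $g_1\leq g_0+2-p_e$, and this is also true when $p_e=0$. Summing over the steps gives $\sum_ep_e\leq2|X'|$.

We conclude that $c=\sum_e|N_e|\leq2|X'|\max_ea_e$. A largest antichain gives the required witness.
\end{proof}

\subsection{Solution to Problem Q1}

\begin{theorem}\label{thm:exact}
For a matroid system $\cF$, the following are equivalent:
\begin{enumerate}
\item $\cF$ is ideal, i.e., $\rs(w)=\frs(w)$ for all $w\in\Z_{\geq0}^V$;
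\item $\cF$ has no $\Theta_3$ minor.
\end{enumerate}
If $\cF$ is a pattern system, they are also equivalent to each of the following:
\begin{enumerate}
\setcounter{enumi}{2}
\item $\rs(w)=\srs(w)$ for all $w\in\Z_{\geq0}^V$;
\item $\rs(w)\geq1$ implies $\srs(w)\geq1$ for all $w\in\{0,1,2\}^V$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given a $\Theta_t$-witness $(Z,R)$, let $w$ be $1$ on $R$, $2$ on $Z-R$, and $0$ elsewhere. By~\eqref{eq:witness}, no cut has weight less than two, and every operational subset of $Z$ has at least $t-1$ elements in $R$. Hence
\begin{equation}\label{eq:lower}
\rs(w)\geq1\qquad\mbox{and}\qquad\frs(w)\leq\frac1{t-1}.
\end{equation}
Taking $t=3$, we see that each of items 1 and 4 implies item~2. For pattern systems, item~1 implies item~3 by Lemma~\ref{lem:round}, and item~3 implies item~4.

It remains to prove that item~2 implies item~1. Every non-ideal matroid system has a minimally non-ideal minor, which is again a matroid system. So let $\cF$ be a minimally non-ideal matroid system with $|V|=q$. We show that $\cF$ is $\Theta_3$.
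\vspace{.1cm}

\noindent{\em Step 1: the cut $V$ has a tight base.} Choose $w$ with $\nu^*(w)<\tau(w)$, and let $W$ be a minimizer in Lemma~\ref{lem:formula}. Protecting $V-W$ does not decrease $\tau$ and, by that lemma, does not change $\nu^*$. The resulting minor is not ideal, so $W=V$. With $d:=\delta(V)$, we thus have $w(V)=d\,\nu^*(w)$. Since $w(V)\geq\tau(w)>\nu^*(w)$, it follows that $d\geq2$ and $\nu^*(w)>0$.

Every operational set has at least $d$ elements. For an optimal fractional packing,
$$
d\,\nu^*(w)\leq\sum_Z\lambda_Z|Z|\leq w(V)=d\,\nu^*(w).
$$
So the packing uses only sets of size $d$, and it uses every element $e$ exactly $w_e$ times. In particular, $d$ is the minimum size of an operational set, and $V$ has a tight base.

Suppose that item~1 of Lemma~\ref{lem:lehman} holds. Then $d=2$. If $q\geq4$, every operational set of size two meets the cut $\{2,\ldots,q\}$ exactly once. This cut then has weight $\nu^*(w)<\tau(w)$, a contradiction. Hence $q=3$ and $\cF$ is $\Theta_3$. From now on, we assume that item~2 of Lemma~\ref{lem:lehman} holds.
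\vspace{.1cm}

\noindent{\em Step 2: coloring the minimum cuts.} By Lemma~\ref{lem:trace}, the sets $Y_1,\ldots,Y_q$ are the common bases of two matroids $N_1,N_2$ of rank $d$ on $V$. Denote their rank functions by $r'_1,r'_2$. The incidence vectors of the $Y_i$ span a simplex of dimension $q-1$ in the hyperplane $x(V)=d$. The inequality $x(V-K_j)\leq d-1$ holds with equality at $q-1$ of its vertices and strictly at the remaining one, so it defines a facet.

By~\eqref{eq:polytope}, the same facet is defined by some inequality $x(F)\leq r'_i(F)$. An inequality defining a facet of the simplex is unique up to positive scaling and adding multiples of $x(V)=d$. Both left-hand sides have $0/1$ coefficients, and $\varnothing\neq K_j\neq V$. So $F=V-K_j$ and $r'_i(V-K_j)=d-1$. We choose one such $i\in\{1,2\}$ and call it the {\em color} of $K_j$.

Let $K_a\neq K_b$ have the same color $i$. Pick $e\in K_a-K_b$. As $d\geq2$, there is $\ell\neq a$ with $e\in Y_\ell$. Then $Y_\ell\cap K_a=\{e\}$, so $Y_\ell$ avoids $K_a\cap K_b$. Hence $r'_i(V-(K_a\cap K_b))=d$, and submodularity gives $r'_i(V-(K_a\cup K_b))\leq d-2$. Therefore
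\begin{equation}\label{eq:two}
|Y_\ell\cap(K_a\cup K_b)|\geq2\qquad\mbox{for all }\ell=1,\ldots,q.
\end{equation}

\noindent{\em Step 3: counting.} Suppose that $d\geq3$. If two cuts $K_a,K_b$ of the same color shared an element $e$, there would be $\ell\notin\{a,b\}$ with $e\in Y_\ell$. This set would meet $K_a\cup K_b$ only in $e$, contrary to~\eqref{eq:two}. So cuts of the same color are disjoint. Every element lies in $s\geq2$ of the cuts, and hence the cuts of each color partition $V$. This contradicts the linear independence of the $K_j$.

Thus $d=2$. By~\eqref{eq:two}, two cuts of the same color together contain every $Y_\ell$, so their complements are disjoint. Every element lies in exactly $q-s$ of the complements, and hence $q-s\in\{1,2\}$. If $q-s=2$, the complements of the cuts of each color partition $V$ into $q/2$ pairs. The incidence vectors of the two color classes then have the same sum, which again contradicts linear independence. So $s=q-1$, and
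$$
2\geq|Y_1\cap K_1|=2s-q+1=q-1.
$$
Hence $q=3$, the $Y_i$ are the three pairs, and $\cF$ is $\Theta_3$.
\end{proof}

The restriction of items 3 and 4 to pattern systems is necessary. Dijoins form ideal matroid systems~\cite{FT,LY}, and Schrijver~\cite{Schrijver80} gave a weighted digraph with $\tau=2$ and $\nu=1$.

For square patterns without protected entries, the obstruction can be seen directly in the bipartite graph $G$ whose edges are the $\star$-entries. An {\em odd theta} is a graph made of three internally disjoint paths with the same two ends, each of odd length at least three. The smallest one is the graph of the $4\times4$ pattern in Example~\ref{ex:arrow}.

\begin{corollary}
Let $\cS$ be a square pattern of full rank with no protected entries. Then $\rs(w)=\srs(w)$ for all $w$ if and only if $G$ contains no odd theta $T$ such that deleting the nodes of $T$ leaves a (possibly empty) graph with a perfect matching.
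\end{corollary}

\begin{proof}
Given such a $T$, let $Z$ consist of its edges and a perfect matching of the remaining nodes. Let $R$ consist of the second edge of each of the three paths. The set $Z$ contains exactly three perfect matchings, and each omits a different single element of $R$. So $(Z,R)$ is a $\Theta_3$-witness.

Conversely, let $(Z,\{e,f,g\})$ be a witness. Take a perfect matching $M\subseteq Z-e$; it contains $f$ and $g$. Let $D$ be the digraph on node set $M$ in which each edge $(\alpha,\beta)\in Z-M$ is an arc from the matching edge at the row $\alpha$ to the matching edge at the column $\beta$. Perfect matchings in $Z$ correspond to collections of disjoint cycles of $D$. Hence each of $f,g$ lies on a cycle of $D$, neither lies on a cycle of $D-e$, and no cycle contains both.

Let $e$ be the arc from $u$ to $v$. In $D-e$, the node $v$ reaches both $f$ and $g$, and both reach $u$. Moreover, $f$ does not reach $g$ in $D-e$. Otherwise, concatenate paths from $v$ to $f$, from $f$ to $g$, and from $g$ to $u$. No node is repeated, since neither $f$ nor $g$ is on a cycle of $D-e$. Adding $e$ would give a cycle through both. Likewise, $g$ does not reach $f$.

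So $D-e$ contains an out-tree rooted at $v$ and an in-tree rooted at $u$, each with exactly the two leaves $f,g$. The trees share no other node, since such a node would give a walk of positive length from $\{f,g\}$ to $\{f,g\}$ in $D-e$. Let $T\subseteq G$ consist of $e$, the arcs of the two trees, and the matching edges that are their nodes. It is formed by three internally disjoint paths from the row of the branch node of the out-tree to the column of the branch node of the in-tree. These paths contain $e$, $f$ and $g$, respectively, as interior edges. Thus $T$ is an odd theta, and $M$ matches the nodes outside $T$ among themselves. The result now follows from Theorem~\ref{thm:exact}.
\end{proof}

\subsection{Solution to Problem Q2}\label{ssec:ratio}

\begin{theorem}\label{thm:ratio}
For every matroid system $\cF$,
$$
\theta(\cF)-1\leq\rho(\cF)\leq1056\,(\theta(\cF)-1).
$$
\end{theorem}

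Together with Lemma~\ref{lem:round}, this shows that resilience forces disjoint matchings unless there is a large obstruction.

\begin{corollary}\label{cor:pack}
For every pattern system $\cF$ and every admissible $w$,
$$
\srs(w)\geq\left\lfloor\frac{\rs(w)}{1056\,(\theta(\cF)-1)}\right\rfloor.
$$
\end{corollary}

The lower bound in Theorem~\ref{thm:ratio} follows from~\eqref{eq:lower}. The rest of this subsection proves the upper bound, in two parts. We first choose a cut that is minimal subject to a concave bound on its weight, and show that its exchange graph expands. This way of extracting expansion from a density condition is borrowed from the work of Mader~\cite{Mader} and of Koml\'os and Szemer\'edi~\cite{KS} on graphs. We then use the expansion to put half of $Y$ on cycles with few elements of $X$, and apply Lemma~\ref{lem:count}.

Fix an admissible $w$. Deleting the elements of multiplicity zero changes neither $\rs(w)$ nor $\frs(w)$, and does not increase $\theta$. So we assume that $w_e\geq1$ for all $e\in V$. Put
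$$
\kappa:=\rs(w),\qquad\eps:=\frs(w).
$$
Removing any $\delta(W)-1$ elements from a cut $W$ leaves a cut. Therefore
\begin{equation}\label{eq:trim}
\kappa\leq w(W)-\delta(W)\qquad\mbox{for every cut }W.
\end{equation}
If $\eps=0$, then~\eqref{eq:trim} and Lemma~\ref{lem:formula} give $\kappa=0$. We may thus assume that $\eps>0$, and define
$$
k:=\frac{\kappa}{4\eps}.
$$
We have to prove that $k\leq264\,(\theta(\cF)-1)$, so we also assume that $k\geq8$.
\vspace{.1cm}

\noindent{\em Choice of the cut.} Let
$$
\varphi(s):=\eps\,(\sqrt s+\sqrt k)^2.
$$
The function $\varphi(s)$ is increasing, and $\varphi(s)/s$ is decreasing. We call a cut $W$ {\em light} if
$$
w(W)\leq\delta(W)+\varphi(\delta(W)).
$$
A minimizer in Lemma~\ref{lem:formula} has $w(W)=(1+\eps)\delta(W)$, so it is light. Let $W$ be a light cut that is minimal under inclusion, and put
$$
d:=\delta(W),\qquad L:=d/k.
$$
By~\eqref{eq:trim}, $4\eps k=\kappa\leq\varphi(d)$, which means that $d\geq k$. It follows that $\varphi(d)\leq4\eps d$, and hence
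\begin{equation}\label{eq:mass}
L\geq1\qquad\mbox{and}\qquad w(W)-d\leq\kappa L.
\end{equation}

\begin{lemma}\label{lem:hastight}
The cut $W$ has a tight base.
\end{lemma}

\begin{proof}
A cut $W'\subsetneq W$ has deficiency $d'\leq d$ and is not light. So
$$
\frac{w(W')}{d'}>1+\frac{\varphi(d')}{d'}\geq1+\frac{\varphi(d)}{d}\geq\frac{w(W)}{d}.
$$
By Lemma~\ref{lem:formula}, the minor obtained by protecting $V-W$ has a fractional packing of value $w(W)/d$. The total multiplicity available is $w(W)$, so some set in the packing has at most $d$ elements.
\end{proof}

Fix a tight base, and let $H$, $Y$, $X$, $\In$, $\Out$ and $X^\pm$ be as in Subsection~\ref{ssec:tight}. Then $|Y|=d$. By Lemma~\ref{lem:subcuts}, the two sets $Y\cup X^\pm(Y)$ have deficiency $d$. They are therefore light, and so equal to $W$. Hence $\In(x)$ and $\Out(x)$ are nonempty for all $x\in X$.

Let $\Gamma$ be the digraph on $Y$ that has an arc from $y$ to $y'$ with {\em label} $x$ whenever $y\in\In(x)$ and $y'\in\Out(x)$. Loops and parallel arcs are allowed. Such an arc represents a walk in $H$ from $y$ to $y'$ whose only node in $X$ is $x$. The {\em in-ball} of radius $j$ at $y$ is the set of nodes that reach $y$ in $\Gamma$ in at most $j$ steps. Out-balls are defined symmetrically. The minimality of $W$ forces balls to grow quadratically.

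\begin{lemma}\label{lem:growth}
Every in-ball and every out-ball of radius $j\geq0$ has more than $\min\{d/2,\,kj^2/4\}$ nodes.
\end{lemma}

\begin{proof}
By symmetry, it suffices to treat in-balls. Let $S\subseteq S'$ be in-balls with the same center and consecutive radii. Put $s:=|S|$ and $s':=|S'|$, and suppose that $s'\leq d/2$. If $x\in X^-(S)$, then $\In(x)\subseteq S'$. So the three sets
$$
S\cup X^-(S),\qquad (Y-S')\cup X^+(Y-S'),\qquad S'-S
$$
are pairwise disjoint. By Lemma~\ref{lem:subcuts}, the first two are cuts of deficiency at least $s$ and $d-s'$, respectively. They are proper subsets of $W$, so they are not light. Hence
$$
d+\varphi(d)\geq w(W)>\big(s+\varphi(s)\big)+\big(d-s'+\varphi(d-s')\big)+(s'-s),
$$
that is, $\varphi(s)<\varphi(d)-\varphi(d-s')$. We divide by $\eps$ and use $d-s'\geq s'$ to obtain
$$
(\sqrt s+\sqrt k)^2<s'+\frac{2\sqrt k\,s'}{\sqrt d+\sqrt{d-s'}}\leq s'+\sqrt{ks'}<\Big(\sqrt{s'}+\frac{\sqrt k}2\Big)^2.
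$$
Thus $\sqrt{s'}>\sqrt s+\sqrt k/2$. The lemma follows by induction on $j$.
\end{proof}

\noindent{\em Cycles with few labels.} We can now build the set $X'$ required by Lemma~\ref{lem:count}. The second step below is the familiar closest-pair argument that bounds the length of a tree through points in the unit square.

\begin{lemma}\label{lem:sparse}
There is a set $X'\subseteq X$, with $|X'|\leq66L$, such that at least $d/2$ elements of $Y$ lie on directed cycles of $H[(E-X)\cup X']$.
\end{lemma}

\begin{proof}
{\em Step 1: covering.} Let $Y_0:=\{y\in Y\mid w_y-1\leq\kappa/2\}$. By~\eqref{eq:mass},
$$
w(X)+\sum_{y\in Y}(w_y-1)\leq\kappa L.
$$
So $w(X)\leq\kappa L$ and $|Y-Y_0|\leq2L\leq d/4$. For $y\in Y_0$, the two sets $\{y\}\cup X^\pm(\{y\})$ are cuts by Lemma~\ref{lem:subcuts}. Hence
\begin{equation}\label{eq:degree}
w(X^\pm(\{y\}))\geq\kappa+1-w_y\geq\frac\kappa2\geq\frac{w(X)}{2L}.
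\end{equation}
Consider the list of the $2|Y_0|$ sets $X^\pm(\{y\})$, $y\in Y_0$. By~\eqref{eq:degree} and averaging, for any sublist there is an element of $X$ that lies in at least a fraction $1/(2L)$ of its sets. Choosing greedily $m_0:=\lceil4L\rceil\leq5L$ times, we obtain $X_0\subseteq X$, with $1\leq|X_0|\leq m_0$, that meets all but at most $2|Y_0|\exp(-2)$ sets of the list. Call $y$ {\em served} if $X_0$ meets both $X^-(\{y\})$ and $X^+(\{y\})$. The number of served elements is at least
$$
\big(1-2\exp(-2)\big)\cdot\frac{3d}4\geq\frac d2.
$$

\noindent{\em Step 2: connecting.} For each $x\in X_0$, choose $a_x\in\In(x)$ and $b_x\in\Out(x)$. Start with the list of the nodes $a_x$. While the list has $\ell\geq2$ entries, consider their in-balls of radius $j=\lceil2\sqrt{L/\ell}\,\rceil$. By Lemma~\ref{lem:growth}, each has more than $d/\ell$ nodes, so two of them share a node $z$. Record paths of length at most $j$ from $z$ to these two entries, and replace the two entries by $z$.

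At the end, a single node $u$ reaches all the $a_x$ along recorded arcs. The number of these arcs is at most
$$
\sum_{\ell=2}^{m_0}\Big(2+4\sqrt{L/\ell}\Big)\leq2m_0+8\sqrt{Lm_0}\leq(10+8\sqrt5)L\leq28L.
$$
In the same way, using out-balls, we record at most $28L$ arcs along which all the $b_x$ reach a single node $v$. Finally, the out-ball at $v$ and the in-ball at $u$ of radius $\lceil\sqrt{2L}\,\rceil$ each have more than $d/2$ nodes. So we can record a path from $v$ to $u$ with at most $2+2\sqrt{2L}\leq5L$ arcs.

Let $X'$ consist of $X_0$ and the labels of all recorded arcs. Then $|X'|\leq(5+28+28+5)L=66L$. If $y$ is served, there are $x,x'\in X_0$ with $y\in\Out(x)\cap\In(x')$. This gives a closed walk in $\Gamma$ through $u,a_x,y,b_{x'},v,u$, in this order, with all labels in $X'$. It represents a closed walk of positive length through $y$ in $H[(E-X)\cup X']$. So $y$ lies on a directed cycle of that graph.
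\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
By Lemmas~\ref{lem:count} and~\ref{lem:sparse}, there is a $\Theta_t$-witness with
$$
t-1\geq\frac{d/2}{2\cdot66L}=\frac{k}{264}.
$$
Hence $\rs(w)=4\eps k\leq1056\,(\theta(\cF)-1)\frs(w)$.
\end{proof}

We have not optimized the constant. The next example shows that it cannot be replaced by $1$ for general matroid systems, and that the linear loss in Corollary~\ref{cor:pack} is needed even when the strong resilience is large.

\begin{example}\normalfont
Let $V$ be the edge set of $K_{3,3}$, and call $Z$ operational if $V-Z$ is a matching of size at most two. This is a matroid system: take the duals of the rank-two truncations of the two partition matroids. In a witness, either $Z=V$ and $R$ is a star, or $V-Z$ is one edge and $R$ consists of edges disjoint from it. So $\theta=4$. For $w\equiv1$, we have $\rs(w)=1$ and $\frs(w)=2/7$. Hence $\rho\geq7/2>\theta-1$.

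Next, let $N\geq t\geq3$. Consider the pattern with $N+t-1$ rows and $2N$ columns given by
$$
\begin{pmatrix}J&0\\ I&I\end{pmatrix},
$$
where $J$ is a full $(t-1)\times N$ block and $I$ is diagonal. Protect all entries of the first $N$ columns. A set is operational if and only if it contains at least $t-1$ of the remaining $N$ entries, so $\theta=t$. For $w\equiv1$, we have $\rs(w)=N-t+1$ and $\srs(w)=\lfloor N/(t-1)\rfloor-1$. Their ratio tends to $t-1$ as $N$ grows. \qed
\end{example}

\subsection{Solution to Problem Q3}

If there is no $\Theta_3$ minor, Theorem~\ref{thm:exact} and Lemma~\ref{lem:formula} compute the resilience exactly in polynomial time. In general, we have the following result.

\begin{theorem}\label{thm:alg}
There is a deterministic polynomial-time algorithm that takes a matroid system, given by $P$ and independence oracles, and an admissible $w$ in binary. It returns a cut $K$, an integer $t\geq2$ and, if $t\geq3$, a $\Theta_t$-witness, such that
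$$
w(K)-1\leq1056\,(t-1)\frs(w).
$$
In particular, $\rs(w)\leq w(K)-1\leq1056\,(\theta(\cF)-1)\rs(w)$.
\end{theorem}

\begin{proof}
Delete the elements of multiplicity zero, and compute $\eps=\frs(w)$ and a minimizer $W_0$ by Lemma~\ref{lem:formula}. If $\eps=0$, then removing $\delta(W_0)-1$ elements from $W_0$ leaves a cut of weight one, and we are done.

Suppose that $\eps>0$. We describe a test that takes an integer $\kappa\geq0$. It either finds a cut of weight at most $\kappa$, or returns $t\geq2$, with a witness if $t\geq3$, such that $\kappa\leq1056\,(t-1)\eps$. Define $k$, $\varphi$ and light cuts from $\kappa$ as in Subsection~\ref{ssec:ratio}. Lightness is decided exactly by matroid intersection and squaring. If $k<8$, return $t=2$. Otherwise, start with $W=W_0$ and proceed as follows:
\begin{enumerate}
\item Find a cut $W'\subseteq W$ that minimizes $w(W')/\delta(W')$, and replace $W$ by $W'$. It is light, since $\varphi(s)/s$ is decreasing. It has a tight base, by the proof of Lemma~\ref{lem:hastight}.
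\item Find $A_1,A_2$ by matroid intersection, and a tight base by weighted matroid intersection. Construct $\Gamma$.
\item Examine the sets $S\cup X^\pm(S)$, where $S$ is $Y$, a ball of $\Gamma$, or the complement of a ball. If one of them is a light cut properly contained in $W$, replace $W$ by it and go to step~1.
\item Examine one cut obtained from $W$ by removing $\delta(W)-1$ elements, and the cuts $\{y\}\cup X^\pm(\{y\})$ for $y\in Y$. If one has weight at most $\kappa$, return it.
\item Construct $X'$ as in Lemma~\ref{lem:sparse}, and return the witness of Lemma~\ref{lem:count}. A largest set of elements of equal height in some $N_e$ serves as the antichain.
\end{enumerate}
There are at most $|V|$ returns to step~1, and each step takes polynomial time. In Subsection~\ref{ssec:ratio}, the minimality of $W$ was used only to obtain a tight base and for the sets examined in step~3. The fact that cuts have weight greater than $\kappa$ was used only in~\eqref{eq:mass} and~\eqref{eq:degree}, for the cuts examined in step~4. So the argument applies when step~5 is reached, and gives $t-1\geq k/264$.

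The test returns $t=2$ for $\kappa=0$, while for $\kappa=w(V)$ we have the cut $V$. Perform a binary search, always keeping a lower value for which $t$ was returned and an upper value for which a cut is known. It ends with some $\kappa$ for which $\kappa\leq1056\,(t-1)\eps$, and with a cut $K$ of weight at most $\kappa+1$.
\end{proof}

\section{Conclusion}

We have described the gap between resilience and strong resilience, taken over all link multiplicities, in terms of a single family of minors. For patterns, the gap vanishes exactly when $\Theta_3$ is excluded. For all matroid systems, $\Theta_3$ is the only obstruction to idealness, and the largest $\Theta_t$ minor determines the worst ratio of resilience to fractional strong resilience up to a constant factor.

We have not settled the best constant in Theorem~\ref{thm:ratio}, or whether the absence of a $\Theta_3$ minor can be tested in polynomial time. We also do not know whether a bound like that of Corollary~\ref{cor:pack} holds for integral packings in all matroid systems. Such a bound would give a constant-factor version of the disproved Edmonds--Giles conjecture on packing dijoins~\cite{Schrijver80}.

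\appendix

\section*{Proof of Lemma~\ref{lem:formula}}

\begin{proof}
Let $\lambda>0$. Put $u_e:=w_e/\lambda$ for $e\in V$, and $u_e:=n$ for $e\in P$. A fractional packing of value $\lambda$ exists if and only if the polytope~\eqref{eq:polytope} contains a point $x\leq u$. By the polymatroid intersection theorem~\cite{Edmonds}, the maximum of $x(E)$, subject to $0\leq x\leq u$ and $x(F)\leq r_i(F)$ for all $F$ and $i$, equals
$$
\min\big(r_1(A_1)+r_2(A_2)+u(W)\big),
$$
taken over all partitions $E=A_1\cup A_2\cup W$. This minimum is at least $n$ if and only if $w(W)\geq\lambda\,\delta(W)$ for all $W\subseteq V$. The formula follows.

The expression being minimized is a submodular function of the nested pair $(A_1,A_1\cup W)$, and the pairs with $W\subseteq V$ form a lattice. So $w(W)-\lambda\,\delta(W)$ can be minimized over $W\subseteq V$ in polynomial time~\cite[Chapters 45 and 49]{Schrijver}. Start with $\lambda=w(V)/\delta(V)$. While the minimum is negative, replace $\lambda$ by the ratio $w(W)/\delta(W)$ of a minimizer. Each minimizer has the least weight among the sets of its deficiency, and $\lambda$ strictly decreases. Hence no deficiency occurs twice, and the procedure finds the minimum ratio after at most $n$ replacements.
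\end{proof}

\end{document}
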